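# Generic Seats: Knowledge on a Budget over Metrizable Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiring-annotated topological spaces (seats) model evidence that has to be paid for. For countable semirings, Majer, Manoorkar, Poiger and Sedlár proved five logics strongly complete for classes of seats, and left completeness for particular spaces such as $\mathbb R^n$ open. For each of the five logics, we determine exactly the metrizable spaces over which it is complete, and those over which it is strongly complete. We also show that the annotation can often be fixed together with the space. The logics of all seats and of strong bounded seats are each strongly complete for a single model on $\mathbb R^n$. The logic of strong uniform bounded seats is strongly complete for a family of seats on $\mathbb R^n$ with one member for each strong ideal of the semiring, and no member can be omitted. This remains true with budgeted belief and knowledge in the language. With the global modality, strong completeness over a metrizable space holds exactly when the space has no isolated points and has an infinite independent family of clopen sets.

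## 1 Introduction

An agent who pays for information usually does so in *one fixed environment*. A sensor measures a real quantity, and each measurement has a set price. A logic of such agents should therefore be tested against a fixed space of states and, if possible, a fixed assignment of costs.

We work in the framework of Majer, Manoorkar, Poiger and Sedlár [8], which adds resources to Topological Evidence Logic (TEL) [2]. Open sets represent evidence, and an annotation records which elements of a semiring $K$ suffice to obtain it. The main theorems of [8] give, for countable $K$, strongly complete logics for several *classes* of these structures, called seats. Their countermodels are spaces of maximal consistent theories. Completeness for particular spaces such as $\mathbb R^n$ is listed there as a problem for future work.

We solve this problem for metrizable spaces, keeping the assumption that $K$ is countable. The logics $\mathbf{S4}_K$, $\mathbf{S4sb}_K$ and $\mathbf{S4sub}_K$ are strongly complete over a metrizable space $X$ exactly when the isolated points of $X$ are not dense (Theorem 4.6).

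Our main contribution is that the *annotation* can be fixed as well. On each such $X$, the uniform logic $\mathbf{S4sub}_K$ needs just one *generic seat* for each strong ideal of $K$, and this is optimal (Corollary 4.7). If $X$ is also completely metrizable, then $\mathbf{S4}_K$ and $\mathbf{S4sb}_K$ each need just one model (Theorem 4.8). Generic seats for the language with budgeted belief and knowledge exist exactly when $X$ has no isolated points (Theorem 5.1).

For the two logics with the global modality, isolated points must be absent, and the rest depends on the independent families of clopen sets (Theorem 5.2). Completeness corresponds to arbitrarily large finite families, and strong completeness to an infinite family. The existence of generic uniform seats for all countable semirings corresponds to a family of size continuum. On $\mathbb R^n$, adding the connectedness axiom gives completeness for single formulas (Theorem 5.4).

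Section 2 explains the difficulty in fixing an annotation. Section 3 recalls seats and proves an embedding theorem for interior algebras. Section 4 treats the basic language and Section 5 its expansions. Section 6 discusses related work and Section 7 concludes. Auxiliary proofs are given in Appendix A.

## 2 Motivation

**Example 2.1 (Costs on the real line).** Let $K=\langle\mathbb N\cup\{\infty\},\min,+,\infty,0\rangle$. A strong uniform bounded seat on $X$ amounts to an antitone cost function $c$ on the open sets, with $c(X)=0$ and $c(U\cap V)\le c(U)+c(V)$. Suppose that contradictions are unaffordable, that is, $c(\varnothing)=\infty$.

A natural choice on $\mathbb R$ lets $c(U)$ be the Lebesgue measure of $\mathbb R\setminus U$, rounded up. Free evidence is then dense. So this seat cannot satisfy 'there is free evidence for $p$ and truthful evidence for $\neg p$', although a two-point seat can. Our results give one cost function on $\mathbb R$ that has no such accidental laws in the basic language, even for infinite sets of premises.

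The usual way to merge countermodels is to put them side by side. This fails here for two reasons. Disjoint unions destroy uniformity [8, Section 6]. Moreover, there are continuum many theories to satisfy, while $\mathbb R$ has room for only countably many disjoint non-empty open sets.

We shall instead *superimpose* the countermodels on the same region. We place them independently, so that consistent evidence from the other models never lowers a cost in any one of them.

## 3 Seats and interior algebras

In this section, we recall seats (Section 3.1), construct homomorphisms of interior algebras (Section 3.2), and make them independent (Section 3.3).

Spaces are non-empty. A space is *crowded* if it has no isolated points. We write $X^*$ for the complement of the closure of the set of isolated points of $X$. It is open, and crowded if non-empty. A family of subsets of a set is *independent* if, for any finitely many distinct members, every intersection formed by choosing each member or its complement is non-empty. We put $\mathfrak c=2^{\aleph_0}$.

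We use four classical facts; see [4].

- **(T1)** Every compact metrizable space is a continuous image of the Cantor space $2^\omega$.
- **(T2)** A product of at most $\mathfrak c$ separable spaces is separable (Hewitt–Marczewski–Pondiczery).
- **(T3)** There are $\mathfrak c$ independent subsets of $\omega$ (Fichtenholz–Kantorovich–Hausdorff).
- **(T4)** Every crowded completely metrizable space contains a copy of $2^\omega$.

### 3.1 Seats and their logics

Throughout, $K=\langle K,\oplus,\odot,\mathbf 0,\mathbf 1\rangle$ is a countable semiring, not necessarily commutative. A *strong ideal* is a non-empty two-sided ideal $I$ such that $a\oplus b\in I$ implies $a,b\in I$.

**Definition 3.1 (Seats [8]).** A *seat* on a space $X$ assigns a set $\mathcal A(U,x)\subseteq K$ to each open $U$ and each $x\in X$, so that:

- **(S1)** if $a\in\mathcal A(U,x)$ and $b\in K$, then $ab,ba\in\mathcal A(U,x)$;
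- **(S2)** if $U\subseteq V$, then $\mathcal A(U,x)\subseteq\mathcal A(V,x)$;
- **(S3)** $\mathcal A(U,x)$ is closed under $\oplus$;
- **(S4)** if $a\in\mathcal A(U,x)$ and $b\in\mathcal A(V,x)$, then $ab\in\mathcal A(U\cap V,x)$;
- **(S5)** $\mathbf 0\in\mathcal A(X,x)$.

The seat is *strong* if every non-empty $\mathcal A(U,x)$ is a strong ideal. It is *bounded* if $\mathbf 1\in\mathcal A(X,x)$ and $\mathbf 0\in\mathcal A(\varnothing,x)$ for all $x$. It is *uniform* if $\mathcal A(U,x)$ does not depend on $x$, in which case we write $\mathcal A(U)$. We abbreviate 'strong bounded' to $\mathsf{sb}$ and 'strong uniform bounded' to $\mathsf{sub}$.

The language $\mathfrak L_K$ has countably many variables, the Boolean connectives, $\Box$, and $\mathrm F_a$ for $a\in K$. A *model* is a seat with a valuation, and $[\![\varphi]\!]$ is the truth set of $\varphi$. The operator $\Box$ denotes interior, and $\mathrm F_a$ denotes
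$$\mathit{For}_a(P)=\{x\mid a\in\mathcal A(\operatorname{Int}P,x)\}.$$
The language $\mathfrak L_{K\forall}$ adds the global modality $\mathrm A$, with dual $\mathrm E$. As in [8], put $\Box_a\varphi=\mathrm F_a\varphi\wedge\Box\varphi$, and define budgeted belief and knowledge by
$$\mathrm B^a_b\varphi=\mathrm A\neg\Box_b\neg\Box_a\varphi,\qquad \mathrm K^a_b\varphi=\Box_a\varphi\wedge\mathrm B^a_b\varphi .$$
Let $\mathfrak L_{K\mathrm B}$ be the fragment built with the Boolean connectives, $\Box$, $\mathrm F_a$ and $\mathrm B^a_b$.

The five logics of [8] are as follows, where $\theta$ ranges over formulas $\mathrm F_a\varphi$ and $\neg\mathrm F_a\varphi$.

- $\mathbf{S4}_K$ extends $\mathbf{S4}$ by the monotonicity rule for $\mathrm F_a$ and the axioms $\mathrm F_{\mathbf 0}\top$, $\ \mathrm F_a\varphi\to\mathrm F_{ab}\varphi\wedge\mathrm F_{ba}\varphi\wedge\mathrm F_a\Box\varphi$ and $\mathrm F_a\varphi\wedge\mathrm F_b\psi\to\mathrm F_{a\oplus b}(\Box\varphi\vee\Box\psi)\wedge\mathrm F_{ab}(\varphi\wedge\psi)$.
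- $\mathbf{S4sb}_K$ adds $\mathrm F_{a\oplus b}\varphi\to\mathrm F_a\varphi\wedge\mathrm F_b\varphi$, $\ \mathrm F_{\mathbf 1}\top$ and $\mathrm F_{\mathbf 0}\bot$.
- $\mathbf{S4sub}_K$ further adds $\theta\to\Box\theta\wedge\mathrm F_{\mathbf 1}\theta$.
- $\mathbf{S4sb}_{K\forall}$ extends $\mathbf{S4sb}_K$ by $\mathbf{S5}$ for $\mathrm A$ and $\mathrm A\varphi\to\Box\varphi\wedge\mathrm F_{\mathbf 1}\varphi$.
- $\mathbf{S4sub}_{K\forall}$ further adds $\theta\to\mathrm A\theta$.

We take $\mathrm A$ to be normal, as the proofs in [8] do. An *$\mathbf L$-model* is a model on an arbitrary, $\mathsf{sb}$ or $\mathsf{sub}$ seat, according to the name of $\mathbf L$. Consequence is local.

**Theorem 3.2 ([8, Sections 4 and 5]).** *For each of the five logics $\mathbf L$, a set of formulas is $\mathbf L$-consistent iff it is true at a state of an $\mathbf L$-model. For $\mathbf{S4}_K$ and $\mathbf{S4sb}_K$, the canonical model is an $\mathbf L$-model in which every consistent set is true at some state.*

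The *kernel* of a $\mathsf{sub}$ seat is the strong ideal $\mathcal A(\varnothing)$. Every strong ideal $I$ is a kernel: on any indiscrete space $X$, put $\mathcal A(\varnothing)=I$ and $\mathcal A(X)=K$. A state of a $\mathsf{sub}$ model satisfies
$$\Theta_I=\{\mathrm F_a\bot\mid a\in I\}\cup\{\neg\mathrm F_a\bot\mid a\notin I\}$$
iff the kernel is $I$.

**Definition 3.3.** A logic $\mathbf L$ is *complete over $X$* if every $\mathbf L$-consistent formula is satisfiable in an $\mathbf L$-model on $X$. It is *strongly complete over $X$* if the same holds for every consistent set.

A $\mathsf{sub}$ seat $\mathbf S$ with kernel $I$ is *$\mathfrak L$-generic* if every subset of the language $\mathfrak L$ that is satisfiable in some $\mathsf{sub}$ seat with kernel $I$ is satisfiable in $\mathbf S$.

By Theorem 3.2, genericity means that, for all $\Delta\cup\{\varphi\}\subseteq\mathfrak L$,
$$\Delta\models_{\mathbf S}\varphi\quad\text{iff}\quad\Delta\cup\Theta_I\vdash\varphi .$$
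Here $\vdash$ refers to $\mathbf{S4sub}_K$ for $\mathfrak L_K$, and to $\mathbf{S4sub}_{K\forall}$ for the larger languages.

### 3.2 Homomorphisms with prescribed values

An *interior algebra* is a non-trivial Boolean algebra with an operator $\Box$ satisfying $\Box1=1$, $\Box(P\wedge Q)=\Box P\wedge\Box Q$ and $\Box\Box P=\Box P\le P$. We put $\Diamond=\neg\Box\neg$. The power set $\mathcal P(X)$ of a space is an interior algebra under $\operatorname{Int}$.

Fix a countable interior algebra $\mathfrak B$. Its Stone space $\Omega$ of ultrafilters is compact and metrizable, with clopen sets $[P]=\{u\mid P\in u\}$. Write $u\preceq v$ if $\Box P\in u$ implies $\Box P\in v$ for all $P$. This is a preorder, and each set $\{v\mid u\preceq v\}$ is closed.

**Lemma 3.4 (Continuous witnesses).** *For each $P\in\mathfrak B$ there is a continuous map $s_P\colon[\Diamond P]\to[P]$ with $u\preceq s_P(u)$ for all $u\in[\Diamond P]$.*

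*Proof.* See Appendix A.1. ∎

**Definition 3.5.** A map $f\colon X\to\Omega$ is *admissible* if:

- **(A1)** $f$ is continuous on some dense open set;
- **(A2)** $f^{-1}[\Box P]$ is open for every $P$;
- **(A3)** $f^{-1}[P]\subseteq\operatorname{Cl}\operatorname{Int}f^{-1}[P]$ for every $P$.

Condition (A3) is the classical notion of quasi-continuity. Continuous maps are admissible. All three conditions are local, so a map is admissible iff its restrictions to the members of an open cover are.

**Lemma 3.6 (Gluing).** *Let $f_0,f_1\colon O\to\Omega$ be continuous, with $f_0(x)\preceq f_1(x)$ for all $x$. Let $G$ be regular open in $O$. The map equal to $f_1$ on $G$ and to $f_0$ elsewhere is admissible.*

*Proof.* See Appendix A.2. ∎

**Lemma 3.7 (Extension).** *Let $X$ be crowded and metrizable, $f\colon X\to\Omega$ admissible, and $N\subseteq X$ nowhere dense. There is $g\colon X\to\Omega$ such that:*

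1. *$g=f$ on $N$;*
2. *$f(x)\preceq g(x)$ for all $x$;*
3. *$h(P)=g^{-1}[P]$ defines a homomorphism of interior algebras $h\colon\mathfrak B\to\mathcal P(X)$.*

*Proof.* Fix a metric $d$. List all pairs $(P,1/m)$, with $P\in\mathfrak B$ and $m\ge1$, as $(P_k,\varepsilon_k)_{k\in\omega}$. We construct admissible maps $f_k$ and closed nowhere dense sets $N_k$, starting from $f_0=f$ and $N_0=\operatorname{Cl}N$.

Given $f_k$ and $N_k$, let $D$ be a dense open set on which $f_k$ is continuous. The set
$$O=(D\setminus N_k)\cap f_k^{-1}[\Diamond P_k]$$
is open, and $f_k^{-1}[\Diamond P_k]\subseteq\operatorname{Cl}O$ by (A3). Let $E_k$ be a maximal subset of $O$ whose points are at mutual distance at least $\varepsilon_k$. By maximality,
$$\Diamond P_k\in f_k(x)\ \Longrightarrow\ d(x,E_k)\le\varepsilon_k. \tag{1}$$

Around each point of $E_k$ choose an open ball of radius at most $\varepsilon_k/4$ whose closure lies in $O$. Let $G$ be the interior of the closure of their union. The balls form a locally finite family, so $G$ is a regular open set with $E_k\subseteq G$ and $\operatorname{Cl}G\subseteq O$.

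Let $f_{k+1}$ be $s_{P_k}\circ f_k$ on $G$ and $f_k$ elsewhere. It is admissible on $O$ by Lemma 3.6, and it equals $f_k$ on $X\setminus\operatorname{Cl}G$. Hence it is admissible. Put $N_{k+1}=N_k\cup E_k$. This set is closed and nowhere dense, because $E_k$ is closed and discrete and $X$ is crowded. By construction,
$$f_k(x)\preceq f_{k+1}(x)\ \text{ for all }x,\qquad f_{k+1}=f_k\ \text{ on }N_k,\qquad E_k\subseteq f_{k+1}^{-1}[P_k].$$

Let $g(x)$ be a cluster point of the sequence $(f_k(x))_k$ in the compact space $\Omega$. Then $g=f_k$ on $N_k$, and $f_k(x)\preceq g(x)$ for all $k$ and $x$. This proves items 1 and 2, and also gives $E_k\subseteq h(P_k)$.

The map $h$ is a Boolean homomorphism. Since $[\Box P]$ is open and $f_k(x)\preceq g(x)$, we have
$$h(\Box P)=\bigcup_k f_k^{-1}[\Box P].$$
By (A2), this is an open subset of $h(P)$. If $x\notin h(\Box P)$, then $\Diamond\neg P\in f_k(x)$ for every $k$. By (1), $d(x,h(\neg P))\le1/m$ for every $m$, so $x\notin\operatorname{Int}h(P)$. Thus $h(\Box P)=\operatorname{Int}h(P)$. ∎

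### 3.3 Independent embeddings

Embeddings $h_\alpha\colon\mathfrak B_\alpha\to\mathcal P(X)$ are *independent* if
$$h_{\alpha_1}(P_1)\cap\dots\cap h_{\alpha_m}(P_m)\ne\varnothing$$
whenever the $\alpha_i$ are distinct and the $P_i\in\mathfrak B_{\alpha_i}$ are non-zero.

**Theorem 3.8 (Independent embeddings).** *Let $\aleph_0\le\kappa\le\mathfrak c$, and let $X$ be a crowded metrizable space with $\kappa$ independent clopen sets. Let $(\mathfrak B_\alpha)$ be a family of at most $\kappa$ countable interior algebras, with an ultrafilter $u_\alpha$ chosen in each. There are independent embeddings $h_\alpha\colon\mathfrak B_\alpha\to\mathcal P(X)$ and a point $x_0$ such that $x_0\in h_\alpha(P)$ for all $\alpha$ and all $P\in u_\alpha$.*

*Proof.* Let $T$ be the product of the Stone spaces, and let $t_0=(u_\alpha)_\alpha$. It suffices to find a continuous $f\colon X\to T$ and a nowhere dense $N$ such that $f(N)$ is dense in $T$ and contains $t_0$.

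Indeed, apply Lemma 3.7 to each coordinate $f_\alpha$, always with the same $N$. For $x\in N$ we then have $x\in h_\alpha(P)$ iff $P\in f_\alpha(x)$. Density of $f(N)$ gives independence, and the case $m=1$ gives injectivity. Any point of $N$ mapped to $t_0$ serves as $x_0$.

*Case 1: $X$ has a partition into infinitely many non-empty open sets.* After merging cells, write it as $(Z_k)_{k\in\omega}$. By (T2), $t_0$ belongs to a countable dense set $\{t_k\mid k\in\omega\}$ of $T$. Let $f$ have value $t_k$ on $Z_k$, and let $N$ contain one point of each $Z_k$. Then $N$ is closed and discrete, hence nowhere dense.

*Case 2: there is no such partition.* Set aside members $C_0,C_1,\dots$ of the independent family, leaving $\kappa$ others. The characteristic functions of those others define a continuous map $\pi\colon X\to2^\kappa$. Put
$$D_k=C_k\setminus\bigcup_{j<k}C_j,\qquad D=\bigcup_kD_k,\qquad N=\operatorname{Cl}D\setminus D.$$
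As the boundary of an open set, $N$ is nowhere dense.

Let $C$ be the preimage under $\pi$ of a non-empty basic clopen set. By independence, $C$ meets every $D_k$. If $C$ missed $N$, then $C\cap D=C\cap\operatorname{Cl}D$ would be closed. The sets $C\cap D_k$ and $X\setminus(C\cap D)$ would then give an infinite open partition of $X$. So $C$ meets $N$, and $\pi(N)$ is dense.

Pick $x_0\in N$. By (T1), there is a continuous surjection $\sigma\colon2^\kappa\to T$. After composing it with a translation of the group $2^\kappa$, we may assume $\sigma(\pi(x_0))=t_0$. Take $f=\sigma\circ\pi$. ∎

## 4 Logics and strong completeness

In this section, we turn embeddings into seats. The main results are the characterisation of complete spaces and generic seats (Theorem 4.6) and completeness for a single model (Theorem 4.8).

Let $\mathbf M$ be a model on a space $W$. An *algebra of $\mathbf M$* is either the Boolean algebra of all truth sets of formulas, called the *full* algebra, or a finite Boolean subalgebra of it. In both cases, let $\Box P$ be the largest open member of the algebra contained in $P$. This gives a countable interior algebra, and $\Box P=\operatorname{Int}P$ whenever $\operatorname{Int}P$ belongs to it.

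An algebra *supports* $\varphi$ if it contains $[\![\psi]\!]$ and $\operatorname{Int}[\![\psi]\!]$ for every subformula $\psi$ of $\varphi$. Every formula is supported by the full algebra and by some finite algebra.

**Definition 4.1.** Let $\mathfrak B$ be an algebra of $\mathbf M$, let $Z$ be an open subspace of $X$, and let $h\colon\mathfrak B\to\mathcal P(Z)$ be an embedding. A seat on $X$, with operators $\mathit{For}'_a$, *matches* $h$ if
$$\mathit{For}'_a(Q)\cap Z=h(\mathit{For}_a(P))$$
whenever $P,\operatorname{Int}P,\mathit{For}_a(P)\in\mathfrak B$ and $Q\cap Z=h(P)$.

Primes will always refer to the structure on $X$.

**Lemma 4.2 (Truth Lemma).** *Give a seat matching $h$ a valuation with $[\![p]\!]'\cap Z=h([\![p]\!])$ whenever $[\![p]\!]\in\mathfrak B$. Let $\mathfrak B$ support $\varphi$. Then $[\![\varphi]\!]'\cap Z=h([\![\varphi]\!])$ in each of these cases:*

1. *$\varphi\in\mathfrak L_K$;*
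2. *$\varphi\in\mathfrak L_{K\mathrm B}$, the seat on $X$ is uniform, and $Z$ is dense;*
3. *$\varphi\in\mathfrak L_{K\forall}$ and $Z=X$.*

*Proof.* We use induction on $\varphi$. The Boolean cases are immediate, and the case of $\mathrm F_a$ is Definition 4.1. For $\Box$, use $\operatorname{Int}_X(Q)\cap Z=\operatorname{Int}_Z(Q\cap Z)$, which holds because $Z$ is open. For $\mathrm A$ in case 3, injectivity gives $h(P)=X$ iff $P=W$.

In case 2, write $\mathrm B^a_b\psi=\mathrm A\neg\chi$ with $\chi=\Box_b\neg\Box_a\psi$. The preceding steps carry the claim from $\psi$ to $\chi$. By uniformity, $[\![\chi]\!]'$ is open. So it is empty iff it misses the dense set $Z$, which holds iff $[\![\chi]\!]=\varnothing$. ∎

Every embedding $h$ has the form $h(P)=\{z\in Z\mid P\in g(z)\}$ for a map $g$ from $X$ to the Stone space of $\mathfrak B$. The values of $g$ outside $Z$ may be chosen freely.

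**Lemma 4.3 (Transfer).** *For any such $g$, there is a seat on $X$ with*
$$\mathit{For}'_a(Q)=\{x\in X\mid\mathit{For}_a(P)\in g(x)\} \tag{2}$$
*for all $a,P,Q$ as in Definition 4.1. In particular, it matches $h$. It has each of the properties strong, bounded and uniform that $\mathbf M$ has.*

*Proof.* See Appendix A.3. ∎

For uniform models, one seat can match continuum many embeddings at once.

**Proposition 4.4 (Superposition).** *Let $X$ be metrizable, and let $Z$ be a crowded open subspace with $\mathfrak c$ independent relatively clopen sets. For every strong ideal $I$, there is an $\mathfrak L_K$-generic seat on $X$ with kernel $I$. This seat is $\mathfrak L_{K\mathrm B}$-generic if $Z$ is dense, and $\mathfrak L_{K\forall}$-generic if $Z=X$.*

*Proof.* At most $\mathfrak c$ sets $\Delta_\alpha\subseteq\mathfrak L_{K\forall}$ are satisfiable in $\mathsf{sub}$ seats with kernel $I$. For each, choose such a model $\mathbf M_\alpha$ and a state $w_\alpha$ satisfying $\Delta_\alpha$. Denote its space by $W_\alpha$, its annotation by $\mathcal A_\alpha$ and its full algebra by $\mathfrak B_\alpha$. Apply Theorem 3.8 to $Z$ with $u_\alpha=\{P\mid w_\alpha\in P\}$. We obtain independent embeddings $h_\alpha$ and a point $x_0$.

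*The annotation.* For open $U\subseteq X$, let $\mathcal G(U)$ consist of the products $a_1\cdots a_m$, with $m\ge1$, for which there are indices $\alpha_i$ and open sets $V_i\in\mathfrak B_{\alpha_i}$ such that
$$a_i\in\mathcal A_{\alpha_i}(V_i)\ \text{ for all } i,\qquad\bigcap_ih_{\alpha_i}(V_i)\subseteq U .$$
The indices need not be distinct. The set $\mathcal G(U)$ contains $\mathbf 0$, by taking $V_1=\varnothing$. It is closed under multiplication by $K$ on both sides. Define
$$\mathcal A'(U)=\{a\mid a\oplus c\text{ is a finite sum of members of }\mathcal G(U)\text{ for some }c\in K\}.$$
This is the least strong ideal containing $\mathcal G(U)$, so (S1), (S3) and (S5) hold. Condition (S2) is immediate, and $\mathbf 1\in\mathcal G(X)$. For (S4), note that $\mathcal G(U)\,\mathcal G(U')\subseteq\mathcal G(U\cap U')$ and that $ab$ is a summand of $(a\oplus c)(b\oplus c')$. We therefore have a $\mathsf{sub}$ seat.

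*No cost is lowered.* We claim that, for $P\in\mathfrak B_\alpha$ and $Q\subseteq X$,
$$Q\cap Z=h_\alpha(P)\ \Longrightarrow\ \mathcal A'(\operatorname{Int}Q)=\mathcal A_\alpha(\operatorname{Int}P). \tag{3}$$
The inclusion $\supseteq$ holds because $h_\alpha(\operatorname{Int}P)$ is an open subset of $Q$. For the converse, $\mathcal A_\alpha(\operatorname{Int}P)$ is a strong ideal. So it suffices to consider a product $a=a_1\cdots a_m\in\mathcal G(\operatorname{Int}Q)$, with witnesses $\alpha_i$ and $V_i$.

For $\beta\in\{\alpha,\alpha_1,\dots,\alpha_m\}$, put $Y_\beta=\bigcap\{V_i\mid\alpha_i=\beta\}$, where the empty intersection is $W_\beta$. Then
$$a\in\mathcal A_\beta(Y_\beta).$$
If $\beta$ occurs among the $\alpha_i$, cut the product into consecutive blocks, each containing exactly one factor of index $\beta$. Apply (S1) to each block and then (S4) to their product. If $\beta$ does not occur, use $\mathcal A_\beta(W_\beta)=K$.

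If some $Y_\beta$ is empty, then $a\in I\subseteq\mathcal A_\alpha(\operatorname{Int}P)$. Otherwise, consider
$$h_\alpha(Y_\alpha\setminus P)\cap\bigcap_{\beta\ne\alpha}h_\beta(Y_\beta).$$
This set is contained in $Q\cap Z=h_\alpha(P)$ and is disjoint from $h_\alpha(P)$, so it is empty. Independence forces $Y_\alpha\subseteq P$. As $Y_\alpha$ is open, we get $a\in\mathcal A_\alpha(Y_\alpha)\subseteq\mathcal A_\alpha(\operatorname{Int}P)$. This proves (3).

Taking $P$ and $Q$ empty in (3) shows that the kernel is $I$. By (3) and uniformity, the seat matches every $h_\alpha$. Under the hypotheses of the relevant case of Lemma 4.2, the valuation induced by $h_\alpha$ therefore makes $\Delta_\alpha$ true at $x_0$. ∎

**Lemma 4.5.** *If $X$ is metrizable and $X^*\neq\varnothing$, then $X^*$ has a dense open subspace $Z$ with $\mathfrak c$ independent relatively clopen sets.*

*Proof.* The infinite Hausdorff space $X^*$ has an infinite disjoint family of non-empty open sets. Extend it to a maximal such family. The union $Z$ is dense in $X^*$ and maps continuously onto the discrete space $\omega$. Take the preimages of the sets given by (T3). ∎

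**Theorem 4.6 (Completeness over a metrizable space).** *Let $X$ be metrizable, let $\mathbf L$ be $\mathbf{S4}_K$, $\mathbf{S4sb}_K$ or $\mathbf{S4sub}_K$, and let $I$ be a strong ideal. The following are equivalent.*

1. *The isolated points of $X$ are not dense.*
2. *$\mathbf L$ is strongly complete over $X$.*
3. *$\mathbf L$ is complete over $X$.*
4. *$X$ carries an $\mathfrak L_K$-generic seat with kernel $I$.*

*Proof.* Assume 1 and take $Z$ from Lemma 4.5. Proposition 4.4 gives 4.

For 2, let $\Delta$ be consistent. By Theorem 3.2, it is true at a state $w$ of an $\mathbf L$-model. Use Theorem 3.8, with the ultrafilter of $w$, to embed the full algebra in $\mathcal P(Z)$. Lemmas 4.3 and 4.2 give an $\mathbf L$-model on $X$ satisfying $\Delta$ at $x_0$.

Clearly 2 implies 3. Finally, $\Box(\Diamond p\wedge\Diamond\neg p)$ is satisfiable in the two-point indiscrete $\mathsf{sub}$ seat with kernel $I$. So each of 3 and 4 makes it satisfiable on $X$. Its truth set is then a non-empty open set without isolated points, which gives 1. ∎

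**Corollary 4.7 (Completeness $\mathbf{S4sub}_K$).** *Let $X$ be a metrizable space whose isolated points are not dense. Then $\mathbf{S4sub}_K$ is strongly complete for a family of $\mathsf{sub}$ seats on $X$ with exactly one member for each strong ideal. Every class of $\mathsf{sub}$ seats for which it is strongly complete contains a seat with each kernel.*

*Proof.* Choose one generic seat for each kernel and apply Theorem 3.2. For the second claim, each $\Theta_I$ is consistent, and a $\mathsf{sub}$ seat satisfying it has kernel $I$. ∎

Without uniformity, even the valuation can be fixed. We place the theories along a Cantor set.

**Theorem 4.8 (Completeness for a single model).** *Let $\mathbf L$ be $\mathbf{S4}_K$ or $\mathbf{S4sb}_K$. Let $X$ be metrizable, and suppose that $X^*$ contains a copy of $2^\omega$. There is one $\mathbf L$-model on $X$ in which every $\mathbf L$-consistent set is true at some state.*

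*In particular, a completely metrizable space carries such a model iff its isolated points are not dense.*

*Proof.* The last sentence follows from the first part, (T4) and Theorem 4.6.

Let $\mathbf M$ be the canonical model, $\mathfrak B$ its full algebra and $\Omega$ the Stone space of $\mathfrak B$. Every Cantor set contains a nowhere dense Cantor subset, so there is a nowhere dense Cantor set $C\subseteq X^*$. By (T1), choose a continuous surjection $q\colon C\to\Omega$. Fix a metric $d$, and for each $x\in X$ choose a point $r(x)\in C$ nearest to $x$.

*The initial labelling.* Take a maximal disjoint family of open balls $Z_i\subseteq X^*$, with centres $z_i$ and positive radii at most $d(z_i,C)/2$. Their union $Z$ misses $C$ and is dense in $X^*$. Define
$$f(x)=\begin{cases}q(r(z_i))&\text{if }x\in Z_i,\\ q(r(x))&\text{if }x\notin Z.\end{cases}$$
Let $c\in C$. For every $x$ we have $d(r(x),c)\le2d(x,c)$. For $x\in Z_i$ we have $d(z_i,c)\le2d(x,c)$, and hence $d(r(z_i),c)\le4d(x,c)$. So $f$ extends $q$ and is continuous at every point of $C$. It is locally constant on $Z$.

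*The model.* Let $E_k$ be a maximal $2^{-k}$-separated subset of $\{z\in Z\mid d(z,X\setminus Z)<2^{-k}\}$, and put $N=\bigcup_kE_k$. Each point of $Z$ has a neighbourhood containing only finitely many points of $N$. Hence $N$ is nowhere dense in $Z$. By maximality and the density of $Z$ in $X^*$,
$$X^*\setminus Z\subseteq\operatorname{Cl}N. \tag{4}$$

Apply Lemma 3.7 to $Z$, $f|_Z$ and $N$. This gives a map $g$ and a homomorphism $h\colon\mathfrak B\to\mathcal P(Z)$. Put $g=f$ outside $Z$.

The homomorphism $h$ is injective. Indeed, a non-empty $P\in\mathfrak B$ belongs to some $q(c)$. By (4) and continuity at $c$, it belongs to $f(z)=g(z)$ for some $z\in N$.

Take the seat of Lemma 4.3, with the valuation $[\![p]\!]'=\{x\mid[\![p]\!]\in g(x)\}$.

*Truth near $C$.* Call $x$ *correct for $\varphi$* if $x\in[\![\varphi]\!]'$ is equivalent to $[\![\varphi]\!]\in g(x)$. By Lemma 4.2, points of $Z$ are correct for every $\varphi\in\mathfrak L_K$. By (2), it follows that all points of $X$ are correct for formulas $\mathrm F_a\psi$. All points are also correct for variables.

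Fix $c\in C$. We show by induction that, for each $\varphi\in\mathfrak L_K$, all points in some neighbourhood of $c$ are correct for $\varphi$. The Boolean steps are immediate, so let $\varphi=\Box\psi$. Choose an open $U$ with $c\in U\subseteq X^*$ such that all its points are correct for $\psi$. By continuity of $f$ at $c$, we may also assume that one of the following holds.

- $[\![\Box\psi]\!]\in f(y)$ for all $y\in U$. Since $f(y)\preceq g(y)$, both $[\![\Box\psi]\!]$ and $[\![\psi]\!]$ belong to $g(y)$ for all $y\in U$. So $\psi$, and hence $\Box\psi$, is true throughout $U$.
- $[\![\Box\psi]\!]\notin f(y)$ for all $y\in U$. Then $\Box\psi$ is false on $N\cap U$. Its truth set is open, so by (4) it is also false on $U\setminus Z$, where $g=f$.

In both cases, all points of $U$ are correct for $\Box\psi$. This completes the induction.

Finally, let a consistent set be true at the state $w$ of $\mathbf M$. Choose $c\in C$ with $q(c)=\{P\mid w\in P\}$. The set is true at $c$. ∎

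## 5 Expansions with the global modality

In this section, we first consider belief and knowledge, which use the global modality only to test density. We then turn to the full language.

**Theorem 5.1 (Belief and knowledge).** *Let $X$ be metrizable and $I$ a strong ideal. The following are equivalent.*

1. *$X$ is crowded.*
2. *$X$ carries an $\mathfrak L_{K\mathrm B}$-generic seat with kernel $I$.*
3. *Every $\mathbf{S4sub}_{K\forall}$-consistent subset of $\mathfrak L_{K\mathrm B}$ is satisfiable in a $\mathsf{sub}$ seat on $X$.*

*Proof.* If $X$ is crowded, then $X^*=X$. Lemma 4.5 and Proposition 4.4 give an $\mathfrak L_{K\mathrm B}$-generic seat for every kernel. This proves 2 and, by Theorem 3.2, also 3.

Conversely, in bounded seats the formula $\mathrm B^{\mathbf 0}_{\mathbf 0}(\Diamond p\wedge\Diamond\neg p)$ is equivalent to $\mathrm A\Diamond\Box(\Diamond p\wedge\Diamond\neg p)$. It is satisfiable in the two-point indiscrete $\mathsf{sub}$ seat with kernel $I$, but in no bounded seat with an isolated point. So each of 2 and 3 implies 1. ∎

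**Theorem 5.2 (Completeness with the global modality).** *Let $X$ be metrizable, and let $\mathbf L$ be $\mathbf{S4sb}_{K\forall}$ or $\mathbf{S4sub}_{K\forall}$.*

1. *$\mathbf L$ is complete over $X$ iff $X$ is crowded and has infinitely many clopen sets.*
2. *$\mathbf L$ is strongly complete over $X$ iff $X$ is crowded and has $\aleph_0$ independent clopen sets.*
3. *$X$ carries an $\mathfrak L_{K\forall}$-generic seat with kernel $I$, for every countable semiring $K$ and every strong ideal $I$, iff $X$ is crowded and has $\mathfrak c$ independent clopen sets.*

*Proof.* *Sufficiency.* Item 3 is Proposition 4.4 with $Z=X$. For item 2, repeat the proof of strong completeness in Theorem 4.6 with $Z=X$ and $\kappa=\aleph_0$, using case 3 of Lemma 4.2.

For item 1, take an $\mathbf L$-model satisfying a given consistent $\varphi$, and a finite algebra $\mathfrak B$ supporting $\varphi$. Partition $X$ into non-empty clopen sets $Z_u$, one for each ultrafilter $u$ of $\mathfrak B$. Let $f$ have value $u$ on $Z_u$, and let $N$ contain one point of each $Z_u$. Lemma 3.7 gives a homomorphism $\mathfrak B\to\mathcal P(X)$. It is injective because $f(N)$ contains every ultrafilter. Now apply Lemmas 4.3 and 4.2.

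*Necessity.* In all three items, $\mathrm A(\Diamond p\wedge\Diamond\neg p)$ must be satisfiable on $X$, so $X$ is crowded.

Let $\Delta$ consist of the formulas $\mathrm A(\Box p_i\vee\Box\neg p_i)$ for $i\in\omega$, and the formulas $\mathrm E\gamma$ for all consistent finite conjunctions $\gamma$ of literals in the $p_i$. Thus $\Delta$ says that the $p_i$ denote independent clopen sets. It is consistent, since it is satisfiable on $2^\omega$ with the constant annotation $K$. Satisfying its finite subsets requires infinitely many clopen sets. Satisfying all of it requires an infinite independent family. This proves items 1 and 2.

For item 3, let $K$ consist of the finite and cofinite subsets of $\omega$, with $\oplus=\cup$ and $\odot=\cap$. Let $I=\{\varnothing\}$. For $M\subseteq\omega$, define a $\mathsf{sub}$ seat with kernel $I$ on the discrete space $\{x,y\}$ by
$$\mathcal A(\{x\})=\{\text{finite subsets of }M\},\qquad\mathcal A(\{y\})=\{\text{finite subsets of }\omega\setminus M\}.$$
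With $p$ true only at $x$, it satisfies
$$\{\mathrm A(\Box p\vee\Box\neg p)\}\cup\{\mathrm F_{\{k\}}p\mid k\in M\}\cup\{\mathrm F_{\{k\}}\neg p\mid k\notin M\}.$$
So a generic seat on $X$ with kernel $I$ has a clopen set $C_M$ such that $\{k\}\in\mathcal A'(C_M)$ for $k\in M$, and $\{k\}\in\mathcal A'(X\setminus C_M)$ for $k\notin M$.

Let $M$ range over the family given by (T3). Let $U$ be a finite intersection of sets $C_M$ or their complements, with distinct indices $M$. Choose $k$ in the corresponding intersection of the sets $M$ or their complements. By (S4), $\{k\}\in\mathcal A'(U)$. Since $\{k\}\notin I=\mathcal A'(\varnothing)$, the set $U$ is non-empty. Hence the $C_M$ form an independent family of size $\mathfrak c$. ∎

**Example 5.3.** The three conditions are different.

- The space $\{0\}\cup\bigcup_{k\ge1}[\frac1{2k+1},\frac1{2k}]$ satisfies only the first. Its clopen algebra is the finite–cofinite algebra, which has no infinite independent family.
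- The spaces $2^\omega$ and $2^\omega\times[0,1]$ satisfy the second but not the third, since they have only countably many clopen sets.
- The spaces $\mathbb Q$ and $\mathbb R\setminus\mathbb Z$ satisfy all three.

Euclidean spaces satisfy none of these conditions, because the global modality detects connectedness. For single formulas, Shehtman's axiom [12] is all that is missing:
$$\mathrm A(\Box\varphi\vee\Box\neg\varphi)\to\mathrm A\varphi\vee\mathrm A\neg\varphi. \tag{C}$$

**Theorem 5.4 (Connected spaces).** *Let $X$ be a connected metrizable space with at least two points, and let $\mathbf L$ be $\mathbf{S4sb}_{K\forall}$ or $\mathbf{S4sub}_{K\forall}$. A formula is valid in all $\mathbf L$-models on $X$ iff it is provable in $\mathbf L+(\mathrm C)$.*

*Proof.* See Appendix A.4. ∎

## 6 Related Work

The closest work is [8], which supplies the structures, the axioms and Theorem 3.2. Our results replace its classes of seats by seats on one prescribed space and, where stated, by one seat or one model. Sedlár's later paper [11] develops TEL over non-classical bases.

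For $\Box$ alone, completeness over separable crowded metric spaces is due to McKinsey and Tarski [9]. The finite algebras of Section 4 follow their method. Kremer [7] proved strong completeness of $\mathbf{S4}$ over every crowded metric space. The role of dense sets of isolated points is known from the classification of Bezhanishvili, Gabelaia and Lucero-Bryan [3].

With the global modality, Shehtman [12] axiomatised the logic of connected separable crowded metric spaces, and Goldblatt and Hodkinson [5] covered the non-separable case. Theorem 5.4 extends these results to seats. Goldblatt and Hodkinson also proved that strong completeness fails over compact locally connected crowded metric spaces [5], and that $\mathbf{S4U}$ is strongly complete over zero-dimensional crowded metric spaces [6, Corollary 5.15]. Theorem 5.2(2) replaces zero-dimensionality by a necessary and sufficient condition.

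The word *generic* comes from the work of Baltag, Bezhanishvili and Fernández González on TEL; see [1]. There it describes a space whose logic is that of all evidence models. None of these results on particular spaces involves an annotation, so the problem solved by Proposition 4.4 does not arise in them.

Several tools have earlier sources. The cluster point in Lemma 3.7 plays the role of Kremer's ultrafilter limits [7]. Maximal separated sets accumulating at a boundary are used in [6, Lemma 4.2]. Lemma 3.4 is an elementary instance of zero-dimensional continuous selection in the sense of Michael [10].

## 7 Conclusion

For countable semirings, we have characterised the metrizable spaces over which each logic of [8] is complete or strongly complete. On $\mathbb R^n$, one model suffices for each of the two non-uniform logics in the basic language. For strong uniform bounded seats, one seat per kernel suffices, even with belief and knowledge in the language.

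Two questions remain. Firstly, our generic seats are obtained non-constructively, and it would be useful to find one with a simple geometric description. Secondly, Theorem 5.2(3) quantifies over all countable semirings. For a fixed semiring, such as a finite one, fewer clopen sets may be enough.

## A Appendix: Remaining proofs

### A.1 Proof of Lemma 3.4

List $\mathfrak B$ as $(Q_k)_{k\in\omega}$. Given $u\in[\Diamond P]$, put $R_0=P$ and
$$R_{k+1}=\begin{cases}R_k\wedge Q_k&\text{if }\Diamond(R_k\wedge Q_k)\in u,\\ R_k\wedge\neg Q_k&\text{otherwise.}\end{cases}$$
Since $\Diamond$ preserves finite joins, $\Diamond R_k\in u$ for all $k$. So the $R_k$ are non-zero, and they generate an ultrafilter $s_P(u)$ containing $P$.

Suppose $\Box Q\notin s_P(u)$. Then $R_k\le\neg\Box Q$ for some $k$, so $\Diamond\neg\Box Q=\neg\Box Q$ belongs to $u$. Hence $u\preceq s_P(u)$.

Whether $Q_k\in s_P(u)$ is decided by the first $k+1$ steps. These steps depend only on the intersection of $u$ with a fixed finite subset of $\mathfrak B$. Thus $s_P$ is continuous. ∎

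### A.2 Proof of Lemma 3.6

Let $f$ be the glued map. It is continuous on the dense open set $G\cup(O\setminus\operatorname{Cl}G)$. This gives (A1), and also (A3) at the points of that set. For (A2), the assumption $f_0\preceq f_1$ gives
$$f^{-1}[\Box P]=f_0^{-1}[\Box P]\cup\bigl(G\cap f_1^{-1}[\Box P]\bigr).$$

Finally, let $x\in\operatorname{Cl}G\setminus G$ and $P\in f(x)=f_0(x)$. Since $G$ is regular open, $x$ lies in the closure of $O\setminus\operatorname{Cl}G$. So it lies in the closure of $f_0^{-1}[P]\setminus\operatorname{Cl}G$, which is an open subset of $f^{-1}[P]$. ∎

### A.3 Proof of Lemma 4.3

Extend each $g(x)$ to an ultrafilter $\mathcal U_x$ on $W$, and define
$$\mathcal A'(U,x)=\{a\mid\mathit{For}_a(V)\in\mathcal U_x\text{ for some open }V\in\mathfrak B\text{ with }h(V)\subseteq U\}.$$
Condition (S2) is immediate. Conditions (S1), (S3), (S4) and (S5) follow, respectively, from these facts about open sets $V,V'$ of $\mathbf M$:
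$$\begin{aligned}
\mathit{For}_a(V)&\subseteq\mathit{For}_{ab}(V)\cap\mathit{For}_{ba}(V),\\
\mathit{For}_a(V)\cap\mathit{For}_b(V')&\subseteq\mathit{For}_{a\oplus b}(V\cup V'),\\
\mathit{For}_a(V)\cap\mathit{For}_b(V')&\subseteq\mathit{For}_{ab}(V\cap V'),\\
\mathit{For}_{\mathbf 0}(W)&=W.
\end{aligned}$$

If $\mathbf M$ is strong, then $\mathit{For}_{a\oplus b}(V)\subseteq\mathit{For}_a(V)\cap\mathit{For}_b(V)$. If it is bounded, then $\mathit{For}_{\mathbf 1}(W)=\mathit{For}_{\mathbf 0}(\varnothing)=W$. If it is uniform, then each $\mathit{For}_a(V)$ is $\varnothing$ or $W$. In each case, the property passes to $\mathcal A'$.

To prove (2), let $x\in\mathit{For}'_a(Q)$, with witness $V$. Then $h(V)\subseteq Q\cap Z=h(P)$, so $V\subseteq P$ by injectivity. Hence $\mathit{For}_a(P)\in\mathcal U_x\cap\mathfrak B=g(x)$.

Conversely, let $\mathit{For}_a(P)\in g(x)$ and take $V=\operatorname{Int}P$. Then $h(V)$ is open in $X$ and contained in $Q$, and $\mathit{For}_a(V)=\mathit{For}_a(P)\in\mathcal U_x$. So $a\in\mathcal A'(\operatorname{Int}Q,x)$. ∎

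### A.4 Proof of Theorem 5.4

Soundness holds because $X$ has no non-trivial clopen sets.

For completeness, let $\varphi$ be consistent in $\mathbf L+(\mathrm C)$. By Theorem 3.2, some state of an $\mathbf L$-model satisfies $\varphi$ and all instances of (C). Let $\mathfrak B$ be a finite algebra of this model supporting $\varphi$, with Stone space $\Omega$. Its members are truth sets, so by (C) its only clopen members are the two trivial ones.

If $[P]$ is upward closed under $\preceq$, then $P=\Box P$ by Lemma 3.4. It follows that the comparability graph of $\preceq$ is connected. Choose a sequence $u_0,\dots,u_m$, with $m\ge1$, that visits every point of $\Omega$ and has consecutive terms comparable.

The space $X$ is crowded. By Urysohn's lemma and connectedness, there is a continuous surjection $t\colon X\to[0,m]$. Put $f(x)=u_j$ when $t(x)=j$.

On $O_j=t^{-1}(j,j+1)$, define $f$ as follows. If $u_j\preceq u_{j+1}$, let $G$ be the interior of the closure of $t^{-1}(j+\frac12,j+1)$ in $O_j$. Let $f$ be $u_{j+1}$ on $G$ and $u_j$ on the rest of $O_j$. Otherwise, proceed symmetrically.

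By Lemma 3.6, $f$ is admissible on each $O_j$. It is also constant on each $t^{-1}(j-\frac12,j+\frac12)$. These open sets cover $X$, so $f$ is admissible.

Let $N$ contain one point of each $t^{-1}(j)$. Then $f(N)=\Omega$, so Lemma 3.7 gives an embedding $\mathfrak B\to\mathcal P(X)$. By Lemmas 4.3 and 4.2, $\varphi$ is satisfiable in an $\mathbf L$-model on $X$. ∎
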